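# THE LEAST VARIANCE INFLATION OF STABLE INTERPOLATION RULES FOR REGRESSION WITH RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

> Interpolating random-design data before applying a wavelet method multiplies the asymptotic variance by a constant $d$. We find how small $d$ can be. The design density on the $s$-dimensional cube is almost everywhere continuous and bounded away from zero and infinity. A rule uses the $k$ nearest observations and reproduces polynomials of degree less than $r$. Its absolute weights sum to at most $\Lambda$, or to the least possible value where that cannot be done. The weights may otherwise depend arbitrarily on the design. One rule, which does not involve the density, attains the least $d$. For fixed $\Lambda$ (any $\Lambda\ge1$ if $r\le2$, sufficiently large otherwise) and $k\to\infty$, the least value of $d-1$ is of order $k^{-2r/(2r-s)}$ if $s<2r$. It is $\exp\{-\Theta(k)\}$ if $s\ge2r$, except that it is $\exp\{-\Theta(k^{2/3})\}$ when $s=2$ and $r=1$. For nonnegative rules on the line with $\nu$ points on each side, we obtain the least $d$ exactly for every $\nu$. For normal errors and suitably smooth targets, these constants give the variance term of a thresholded wavelet estimator.

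*Key words and phrases.* Critical dimension, load balancing, nearest neighbours, optimal matching, stochastic design, variance, wavelet.

## 1. Introduction

Interpolation is the simplest way to make irregularly spaced data accessible to methods built for a grid. When the design is random it has a first-order cost, because isolated observations receive more total weight than crowded ones. The factor $3/2$ in the variance of convolution kernel estimators is the best-known example [Chu and Marron (1991)]. Hall and Turlach (1997) found the same effect for nonlinear wavelet estimators, and reduced it by using $\nu$ observations on each side of the point of interpolation. Their local averaging rule has inflation factor $1+(2\nu)^{-1}$, and their linear rule has factor $1+O(\nu^{-1})$. A wide window blurs jumps, however. It is therefore natural to ask how much inflation is unavoidable for a given window.

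The question also arises outside wavelet regression. For matching estimators that average $k$ neighbours, the corresponding factor on the line is $1+(2k)^{-1}$ [Abadie and Imbens (2006)]. Chen and Han (2024) evaluate it in every dimension, and Lin, Ding and Han (2023) obtain efficiency by letting $k$ diverge. Holzmann and Meister (2024) fit polynomials to a fixed number of neighbours and obtain variance of the right order. Weights have been optimized as functions of rank [Samworth (2012)], and as functions of the design without a limit on the window [Kallus (2020)]. We know of no earlier determination of the least inflation over design-dependent rules with a given window.

We solve this problem for stable rules of every order $r$ in every dimension $s$. The answer is given up to a constant factor, which appears in the exponent when the decay is faster than polynomial. For the windows of Hall and Turlach and nonnegative weights the answer is exact. The least excess variance is always of smaller order than $k^{-1}$, and its behaviour changes at $s=2r$.

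A heuristic explains the change. Choose units in which windows have size one. Over a region of side $L$, the density of design points has relative fluctuation $(kL^s)^{-1/2}$. A stable rule of order $r$ can compensate for a fluctuation of size $L^{-r}$. If $s<2r$, compensation fails beyond a scale that is polynomial in $k$. If $s>2r$, it fails only at rare local configurations. If $s=2r$, all scales contribute equally and the heuristic gives no answer. This critical case matters in regression, since in even dimensions $r=s/2$ is the smallest order for which our bound on interpolation bias is negligible for wavelets of every order.

In the plane we settle the critical case with the matching theorem of Leighton and Shor (1989). In critical dimensions $s\ge4$ the answer is different, and we need a new construction (Proposition 5.1). It alters a log-correlated vector field, without changing its divergence, so that each scale is nearly orthogonal to the sum of the coarser ones. Solving a divergence equation nonlinearly, scale by scale and with stretched kernels, is in the spirit of Bourgain and Brezis (2003). Our use of multiscale fluxes draws on Ajtai, Komlós and Tusnády (1984), Shor and Yukich (1991) and Ambrosio, Stra and Trevisan (2019). The notion of a balanced load comes from Hajek (1990, 1996).

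## 2. Methodology

### 2.1. *Model*

We observe $Y_m=g(X_m)+\xi_m$ for $1\le m\le n$. The $X_m$ are independent, with density $f$ on $\mathcal I=[0,1]^s$. Throughout, $f$ is continuous almost everywhere and bounded away from zero and infinity. Given the design, the errors are independent with mean zero and variances $\sigma^2(X_m)$, where $\sigma$ is continuous.

### 2.2. *Stable and balanced rules*

The *window* $N(x)$ consists of the indices of the $k$ design points nearest to $x$. A *rule of order* $r\ge1$ is an interpolant $Y(x)=\sum_mw_m(x)Y_m$ whose weights are measurable functions of $x$ and the design, vanish for $m\notin N(x)$, and satisfy

$$\sum_mw_m(x)q(X_m)=q(x)\quad\text{for all polynomials $q$ of degree less than } r. \tag{2.1}$$

Let $\lambda_0(x)$ be the least value of $\sum_m|w_m(x)|$ that these conditions permit. Fix $\Lambda\ge1$. The rule is *stable* if

$$\sum_m|w_m(x)|\le\lambda(x)\equiv\max\{\Lambda,\lambda_0(x)\}. \tag{2.2}$$

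The term $\lambda_0$ allows for nearly degenerate windows. For $r=\Lambda=1$, the stable rules are just the weighted averages.

The *load* of observation $m$ is $W_m=\int w_m(x)\,dx$. A stable rule is *balanced* if, for the given design, it minimizes $\sum_mW_m^2$. This is a convex problem involving neither $f$ nor the responses. The minimum is attained when $\lambda\in L^2$, by weak compactness, and Lemma 3.1 shows that this holds almost surely for the $k$ we consider.

When $s=r=\Lambda=1$ we also consider the *two-sided windows* of Hall and Turlach. Here $k=2\nu$, the design is ordered, and $N(x)=\{l-\nu+1,\dots,l+\nu\}$ for $x\in(X_l,X_{l+1}]$. Near the ends we use the first or last $k$ indices.

### 2.3. *Wavelet estimator*

Let $\phi,\psi$ be a compactly supported, Hölder continuous, orthonormal scaling function and wavelet. Suppose that $\psi$ has exactly $v$ vanishing moments, and put $\kappa=(v!)^{-1}\int x^v\psi$. We use the periodized tensor-product basis on $\mathcal I$. It has scaling functions $\phi_j$ at a dyadic resolution $p$, and wavelets $\psi_\alpha$ at resolutions $p_i=2^ip$, $i\ge0$. With $\hat b_j=\int Y\phi_j$ and $\hat b_\alpha=\int Y\psi_\alpha$, define

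$$\hat g=\sum_j\hat b_j\phi_j+\sum_{\alpha:\,p_i^s\le n}\hat b_\alpha I(|\hat b_\alpha|>\delta_\alpha)\psi_\alpha .$$

As in Kovac and Silverman (2000), the thresholds reflect the conditional variances. Given a known $\bar\sigma\ge\sup\sigma$, we take

$$\delta_\alpha=4(\log n)^{1/2}\max(\tau_\alpha,n^{-1/2}),\qquad\tau_\alpha^2=\bar\sigma^2\sum_m\Big(\int w_m\psi_\alpha\Big)^2.$$

### 2.4. *Main results*

Call a sequence of functions $a_n\ge0$ on $\mathcal I$ *slowly varying* if it is uniformly bounded and, for each $C$, $\sup\{|a_n(x)-a_n(y)|:|x-y|\le Cn^{-1/s}\}\to0$.

**THEOREM 2.1.** *There is an integer $k_0(r,s)$, equal to $1$ if $r=1$, with the following property. For fixed $k\ge k_0$ and $\Lambda\ge1$ there is a constant $d=d(k,r,s,\Lambda)\in[1,\infty)$, not depending on $f$, such that for all slowly varying $a_n$ and all sequences of stable rules,*

$$nE\sum_ma_n(X_m)W_m^2\ge d\int a_nf^{-1}+o(1). \tag{2.3}$$

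*Equality holds for balanced rules. The same is true for two-sided windows, with a constant $d_\nu^*$.*

Our main theorem gives the size of $d$. The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

**THEOREM 2.2.** *There is a constant $\Lambda_0(r,s)$, equal to $1$ if $r\le2$, such that for each fixed $\Lambda\ge\Lambda_0$, as $k\to\infty$,*

$$\begin{aligned}
d-1&\asymp k^{-2r/(2r-s)}&&\text{if } s<2r,\\
-\log(d-1)&\asymp k^{2/3}&&\text{if } s=2,\ r=1,\\
-\log(d-1)&\asymp k&&\text{if } s\ge\max(2r,3).
\end{aligned}$$

**THEOREM 2.3.** *For two-sided windows, with $s=r=\Lambda=1$, and every $\nu\ge1$,*

$$d_\nu^*=2\int_0^\infty\frac{dt}{\Pi_\nu(t)},\qquad\Pi_\nu(t)=\sum_{j=0}^{2\nu-1}\frac{\{(j-2\nu)t\}^j}{j!}\,e^{(2\nu-j)t}.$$

*In particular, $d_1^*=2\sum_{j\ge0}j!\,(j+2)^{-j-1}\approx1.313$, and $d_\nu^*-1\sim\pi^2/(24\nu^2)$ as $\nu\to\infty$.*

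For the wavelet estimator we need further assumptions, which we call (C). The errors are normal. The function $g$ is periodic with $v$ continuous derivatives; if $s=1$ it may instead have $v$ piecewise-continuous derivatives, with finitely many breakpoints and one-sided limits there. Finally, $p\asymp n^{1/(2v+s)}$ and $r/s>v/(2v+s)$. Put

$$D_1=d\int\sigma^2f^{-1},\qquad D_2=\kappa^2(1-2^{-2v})^{-1}\sum_{l=1}^s\int(\partial_l^vg)^2.$$

**THEOREM 2.4.** *Assume* (C)*, and fix $k\ge k_0$ and $\Lambda\ge1$. For every sequence of stable rules,*

$$\int E(\hat g-g)^2\ge D_1n^{-1}p^s+D_2p^{-2v}+o(p^{-2v}),$$

*with equality for balanced rules. For two-sided windows, $d$ is replaced by $d_\nu^*$.*

### 2.5. *Discussion*

REMARK 2.1 (Rules on the line). The two rules of Hall and Turlach have nonnegative weights and orders 1 and 2. For $k$-nearest-neighbour windows and $\Lambda=1$, the least excess variances at these orders are of size $k^{-2}$ and $k^{-4/3}$. With just the two adjacent points, balancing lowers the factor $3/2$ to about $1.313$.

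REMARK 2.2 (Choice of order). The condition on $r$ in (C) holds for every $v$ exactly when $2r\ge s$. For the smallest such $r$, the excess $d-1$ is of order $k^{-(s+1)}$ in odd dimensions. It is stretched exponential in the plane, and exponentially small in all other even dimensions.

REMARK 2.3 (Integrals of $g$). The estimator $\int Y$ of $\int g$ has conditional variance $\sum\sigma^2(X_m)W_m^2$. If $g$ has $r$ bounded derivatives, its mean squared conditional bias is $O(n^{-2r/s})$, by Taylor's formula and Lemma 3.1. So when $2r>s$, as in Holzmann and Meister (2024), $D_1/n$ is the least asymptotic mean squared error among stable rules. Only two moments of the errors are needed here.

REMARK 2.4 (Taut strings). For two-sided windows the cumulative loads $C_m=\sum_{i\le m}W_i$ are constrained, away from the ends, by $X_{m-\nu+1}\le C_m\le X_{m+\nu}$. A balanced rule is obtained by drawing a taut string through this tube [see Davies and Kovac (2001)] and putting $Y=Y_m$ on $(C_{m-1},C_m]$. The limit in Theorem 2.3 agrees with the energy of the Brownian taut string, found by Lifshits and Podchishchailov (2024). The case $\nu=1$ is load balancing on a path, which falls within Hajek's (1996) treatment of trees.

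REMARK 2.5 (Scope). Some condition like (2.2) is needed, since on the line large weights of opposite sign can equalize all the loads. In Theorem 2.2, $k$ diverges after $n$ does, and we do not identify the implied constants. Theorem 2.4 assumes normal errors, whereas Hall and Turlach allow errors with four moments. Theorems 2.1–2.3 do not involve the errors at all.

## 3. Proof of Theorem 2.1

### 3.1. *Preliminaries*

The definitions of Section 2.2 apply equally to designs in $\mathbb R^s$. We use two kinds:

(a) the sample dilated by a factor $t_n\sim n^{1/s}$, with $k$ fixed;

(b) a Poisson process on $\mathbb R^s$ whose intensity lies between two fixed positive multiples of $k$.

Generic positive constants $c,C$ may depend on $r,s,\Lambda$. In case (a) they may also depend on $k$ and $f$. In case (b) they do not depend on $k$. Let $\rho(x)=\max_{m\in N(x)}|X_m-x|$.

**LEMMA 3.1.** *For $k\ge k_0(r,s)$, uniformly in $x$, we have $P\{\rho(x)>t\}\le Ce^{-ct}$ and $E\lambda(x)^{16}\le C$.*

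PROOF. The first bound is Chernoff's inequality. The second is trivial if $r=1$.

For $r\ge2$, condition on the distance from $x$ to its $(k+1)$th neighbour. After centring at $x$ and dividing by that distance, the $k$ nearest points, in random order, are independent with a bounded density on the unit ball. Let $D$ be the dimension of the polynomial space in (2.1). The Vandermonde determinant of $D$ of these points is a fixed nonzero polynomial in their coordinates. Hence $P(|\det|<1/t)\le Ct^{-\gamma}$ for some $\gamma=\gamma(r,s)>0$.

By Cramer's rule, Lagrange interpolation at those $D$ points has $\sum|w_m|\le C/|\det|$. Using disjoint groups of points gives $P\{\lambda_0(x)>t\}\le(Ct^{-\gamma})^{\lfloor k/D\rfloor}$. Choose $k_0$ with $\gamma\lfloor k_0/D\rfloor>16$. ∎

Put $\Gamma(x,x')=\lambda(x)\lambda(x')I\{|x-x'|\le\rho(x)+\rho(x')\}$. Every stable rule satisfies

$$\sum_m|w_m(x)w_m(x')|\le\Gamma(x,x'). \tag{3.1}$$

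Write $\|\cdot\|$ for the $L^2(P)$ norm. For any random set $\mathcal A$, Hölder's inequality gives $\|\Gamma(x,x')I(x\in\mathcal A)\|\le Ce^{-c|x-x'|}P(x\in\mathcal A)^{1/8}$. Therefore

$$\Big\|\sup_w\sum_m\Big(\int_{\mathcal A}|w_m|\Big)^2\Big\|\le C\int P(x\in\mathcal A)^{1/8}\,dx. \tag{3.2}$$

For a cube $B$ of side $L\ge1$, let $B^\partial=\{x:\operatorname{dist}(x,\partial B)\le\rho(x)\}$. A point outside $B^\partial$ lies on the same side of $\partial B$ as its whole window. When $\mathcal A=B^\partial$, the right side of (3.2) is $O(L^{s-1})$.

### 3.2. *Definition of $d$*

For a Poisson design of constant intensity $\mu$, let

$$V(B)=\min_w\sum_{X_m\in B}W_m^2,\qquad V_0(B)=\min_w\sum_{X_m\in B}(\mu W_m-1)^2,$$

the minima being over stable rules. Both are increasing in $B$ and superadditive over disjoint cubes. By (3.2) with $\mathcal A=B\cup B^\partial$, $\|V(B)\|\le C|B|$. Hence $\mu EV(B)/|B|$ converges to its finite supremum as $L\to\infty$. Call this limit $d$. By scaling, it does not depend on $\mu$.

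For every stable rule, $|\sum_{X_m\in B}W_m-|B||\le\int_{B^\partial}\lambda$, and the right side has mean $O(L^{s-1})$. Expanding the square in $V_0$ and using superadditivity again, we obtain

$$d-1=\lim_{L\to\infty}\frac{EV_0(B)}{\mu|B|}=\sup_B\frac{EV_0(B)}{\mu|B|}. \tag{3.3}$$

### 3.3. *Localization*

Fix $L$, and dilate the sample by a multiple $t_n\sim n^{1/s}$ of $L$. This multiplies loads by $t_n^s$. Divide the dilated domain into cubes of side $L$, and define $V_n(B)$ as we did $V(B)$.

Let $x$ be an interior continuity point of $f$, and let $B_n(x)$ be the cube containing $t_nx$. Seen from that cube, the design converges in total variation on bounded sets to a Poisson process of intensity $f(x)$.

Moreover, $V_n(B)$ is locally determined with high probability. Cover $\mathbb R^s$ by finitely many cones of angular diameter at most $\pi/6$ with vertex at the centre of $B$. Suppose each contains $k$ points at distances between $4\operatorname{diam}B$ and $T$ from the centre. Then no location farther than $4T$ from the centre has a window meeting $B$, so $V_n(B)$ depends only on points within distance $CT$. The limiting probability of this event tends to one as $T\to\infty$.

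Since $V_n(B)$ is bounded in $L^2(P)$ by (3.2), $L^{-s}EV_n\{B_n(x)\}$ converges to its Poisson counterpart $v_L(x)$. By Section 3.2, $v_L\le d/f$ and $v_L\to d/f$ as $L\to\infty$. Dominated convergence now gives

$$nE\sum_ma_n(X_m)W_m^2\ge nt_n^{-2s}\sum_B\Big(\inf_{B/t_n}a_n\Big)EV_n(B)=\int a_nv_L+o(1).$$

Letting $L\to\infty$ proves (2.3).

For the converse, let $w^B$ attain $V_n(B)$, and put $w(x)=w^B(x)$ for $x\in B$. This rule is stable. For $X_m\in B$, its load differs from that of $w^B$ by at most $\int_{B^\partial}(|w_m|+|w_m^B|)$. By (3.2), the squared differences have expected sum $O(L^{s-1})$ in each cube. A balanced rule does at least as well as $w$, so it satisfies

$$\limsup_n\Big(nE\sum_mW_m^2\Big)^{1/2}\le\Big(d\int f^{-1}\Big)^{1/2}+CL^{-1/2}.$$

This gives equality in (2.3) for constant $a_n$. For general $a_n$, apply (2.3) to both $a_n$ and $C-a_n$. ∎

## 4. Proof of Theorem 2.2: lower bounds

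### 4.1. *A test-function inequality*

Take $\mu=k$. Let $\varphi_0\ge0$ be smooth, nonzero and supported in the unit cube. For $L\ge1$ put $\varphi=\varphi_0(\cdot/L)$ and $B=[0,L]^s$. By (2.1), (2.2) and Taylor's formula,

$$\Big|\sum_mW_m\varphi(X_m)-\int\varphi\Big|\le T\equiv CL^{-r}\int_{B\cup B^\partial}\lambda\rho^r,$$

and $ET\le CL^{s-r}$ by Lemma 3.1. Applying this to a rule that attains $V_0(B)$, and using the Cauchy–Schwarz inequality, we get

$$\Big|\sum_m\varphi(X_m)-\mu\int\varphi\Big|\le\mu T+\Big\{V_0(B)\sum_m\varphi(X_m)^2\Big\}^{1/2}. \tag{4.1}$$

### 4.2. *The polynomial bound*

Comparison of second and fourth moments shows that the left side of (4.1) has mean at least $c(\mu L^s)^{1/2}$. Hence

$$c(\mu L^s)^{1/2}\le C\mu L^{s-r}+\{C\mu L^sEV_0(B)\}^{1/2}.$$

If $s<2r$, take $L^{r-s/2}$ to be a large constant multiple of $\mu^{1/2}$. Then $EV_0(B)\ge c$, and (3.3) gives $d-1\ge c/(\mu L^s)\ge ck^{-2r/(2r-s)}$.

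### 4.3. *The exponential bound*

Let $P'$ be the Poisson law with intensity $2\mu$ on $B$ and $\mu$ elsewhere. Lemma 3.1 applies to $P'$. For large $k$, with $P'$-probability at least $1/2$, the left side of (4.1) exceeds $c\mu L^s$, while $T\le CL^{s-r}$ and $\sum\varphi(X_m)^2\le C\mu L^s$.

Fix $L$ sufficiently large. On this event, $V_0(B)\ge c\mu L^s$. Since $E(dP'/dP)^2=\exp(\mu L^s)$, the event has $P$-probability at least $\frac14\exp(-\mu L^s)$. By (3.3), $d-1\ge ce^{-Ck}$, for all $r$ and $s$.

### 4.4. *The case $s=2$, $r=1$*

We use two results about $M$ independent uniform points in a square of area $M$. The second is needed in Section 5.1.

(M1) If $M$ is a perfect square then, with probability tending to one, the points cannot be matched to the centres of the $M$ unit squares with all distances at most $c_0(\log M)^{3/4}$. Here $c_0>0$ is an absolute constant [Leighton and Shor (1989)].

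(M2) Except on an event of probability $O(M^{-1})$, there is a coupling of the uniform and empirical distributions that moves no mass farther than $C(\log M)^{3/4}$ [Leighton and Shor (1989); in this form, García Trillos and Slepčev (2015), Theorem 1.1].

The scale that emerges below also appears in the random field Ising model [Ding and Wirth (2023)].

Take $\mu=1$, as (3.3) permits, and divide the plane into square cells of side $h=\lceil2k^{1/2}\rceil$. Let $B$ be a $J\times J$ block of cells, of area $M$. We choose $\log M\sim C_1k^{2/3}$, where $C_1$ is large. Write $\#U$ for the number of design points in $U$. Consider the event that $\#B=M$, that the matching in (M1) does not exist, and that every cell within distance $10h$ of $B$ contains at least $h^2/2$ points. For large $k$ its probability is at least $cM^{-1/2}-CMe^{-ck}\ge c'M^{-1/2}$. We work on this event.

By Hall's marriage theorem, some set of design points in $B$ outnumbers the centres within distance $c_0(\log M)^{3/4}$ of it. Let $U_0$ be the union of the cells meeting that set. Obtain $U_{i+1}$ from $U_i$ by adding the cells of $B$ that share an edge with it. For $i_0=\lfloor c_0(\log M)^{3/4}/h\rfloor-2$ we have $\#U_0>|U_{i_0}|$. Thus, for $i<i_0$,

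$$\#U_i-|U_i|>|U_{i_0}\setminus U_i|+\tfrac12|U_i\setminus U_0|\ge\tfrac12|U_{i_0}\setminus U_0|.$$

Choose $i<i_0$ to minimize $|U_{i+1}\setminus U_i|$, and let $b$ be the number of cell edges separating $U_i$ from $B\setminus U_i$. Then

$$\#U_i-|U_i|>i_0h^2b/8.$$

Since $\#B=|B|$, we have $b\ge1$, and $B\setminus U_i$ has the opposite discrepancy.

One of these two sets, say $U$, has at most $5b$ boundary edges, counting those on $\partial B$. This is clear if $b\ge J$. If $b<J$, some row and some column of cells are not split between the two sets, and all unsplit rows and columns then belong to the same set. The other set meets only split rows and columns. There are at most $b$ of these, and each supplies at most two edges on $\partial B$.

The condition on cell counts implies that $\rho(x)\le2h$ within distance $5h$ of $B$, and that windows of more distant $x$ miss $B$. Hence every stable rule has $|\sum_{X_m\in U}W_m-|U||\le C\Lambda h^2b$. If $C_1$ is large then so is $i_0$, and it follows that $|\sum_{X_m\in U}(W_m-1)|\ge1$. Therefore $V_0(B)\ge M^{-1}$ on our event. By (3.3),

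$$d-1\ge cM^{-5/2}\ge\exp(-Ck^{2/3}).$$

## 5. Proof of Theorem 2.2: upper bounds

### 5.1. *The case $s=2$, $r=1$*

Take $\mu=k$ and $M=\exp(\eta k^{2/3})$, with $\eta$ small. Tile the plane with squares of area $M/k$. Call a square good if:

- it contains $M'$ points, where $|M'-M|\le M^{3/4}$;
- its uniform and empirical distributions have a coupling that moves mass at most $1/10$;
- every disc of radius $1/10$ centred in it contains fewer than $k$ points.

At this scale the distance in (M2) is at most $C\eta^{3/4}$. So (M2) and Chernoff's inequality show that a square is bad with probability $O(M^{-1})$.

In a good square, let $w_m(x)$ be the conditional probability of $X_m$ given $x$ under the coupling. Elsewhere use the nearest neighbour. This rule is stable, with nonnegative weights. The good squares contribute $\mu^{-1}\{1+O(M^{-1/4})\}$ to the load of each of their own points, and nothing to other loads. The expected number of points in bad squares is $O(\mu M^{-1/2})$ per unit area. We bound the contribution of $x$ in bad squares by (3.2). Then (3.3) gives $d-1\le CkM^{-1/8}$, as required.

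### 5.2. *Rules driven by a bounded field*

In all other cases take $\mu=\eta k$. The constants $\eta>0$ and $\theta\in(0,\frac12]$ will be small and depend only on $r$ and $s$.

On each unit lattice cube $Q$, let $\mathbf q(z)$ be the vector of an orthonormal basis of the polynomials of degree less than $r$. We use translates of one basis, with first entry $1$. Let $\iota$ be the first coordinate vector, and put

$$J_Q=\mu^{-1}\sum_{X_m\in Q}\mathbf q(X_m)\mathbf q(X_m)^T,\qquad\zeta(z)=\mu^{1/2}\mathbf q(z)^T(J_Q-\mathrm{Id})\iota\quad(z\in Q).$$

Call $Q$ good if $J_Q-\mathrm{Id}$ has operator norm at most $\theta$. By Bernstein's inequality this fails with probability at most $Ce^{-c\mu}$. For $X_m$ in a good cube $Q$, define the least squares weight

$$\ell_m(z)=\mu^{-1}\mathbf q(z)^TJ_Q^{-1}\mathbf q(X_m)I(z\in Q).$$

Put $\ell_m=0$ for points in bad cubes. Then $|\ell_m|\le C/\mu$, and these weights satisfy (2.1) on good cubes. Direct multiplication shows that, for a good cube $Q$, $X_m\in Q$ and any function $u$,

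$$\int(1+\mu^{-1/2}\zeta)\ell_m=\mu^{-1},\qquad\sum_{X_m\in Q}\Big(\int u\ell_m\Big)^2\le2\mu^{-1}\int_Qu^2. \tag{5.1}$$

Fix a smooth even function $\chi$, supported in the unit ball, with $\chi*q=q$ for all polynomials of degree less than $r$. For a field $F$ of $r$-tensors write

$$AF=(-1)^r\sum\partial_{i_1}\cdots\partial_{i_r}F_{i_1\dots i_r},$$

so that $A$ is the adjoint of $\nabla^r$. Given $F$ with $|F|\le\theta\mu^{1/2}$, set

$$\tilde w_m=w_m^0+\mu^{-1/2}\zeta\,(\ell_m-\chi*\chi*\ell_m)+\mu^{-1/2}F\cdot\nabla^r(\chi*\ell_m). \tag{5.2}$$

If $r\ge3$, take $w_m^0=\ell_m$. If $r\le2$, take $w_m^0(x)=\beta(x-z_Q)\int\ell_m$, where $z_Q$ is the centre of the cube containing $X_m$ and $\beta(x)=\prod_i\{(4-|x_i|)_+/16\}$. The lattice translates of $\beta$ reproduce affine functions, and $\int\beta=1$. In both cases $\int w_m^0=\int\ell_m$.

The weight $\tilde w_m(x)$ vanishes unless $|x-X_m|\le5s^{1/2}$. Call $x$ *regular* if every cube meeting the ball of that radius about $x$ is good. At a regular $x$ the weights (5.2) are permissible, for three reasons.

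- The ball contains at most $C\mu$ points. For small $\eta$ they all belong to the window.
- The first term of (5.2) satisfies (2.1), and the other two annihilate the polynomials in (2.1).
- We have $|\tilde w_m(x)|\le C/\mu$, so $\sum|\tilde w_m(x)|\le\Lambda_0(r,s)$.

If $r\le2$, the last two terms of (5.2) are $O(\theta/\mu)$. Wherever they are nonzero, $w_m^0\ge c/\mu$, because $\int\ell_m=\mu^{-1}\{1+O(\theta)\}$. For small $\theta$ the weights are therefore nonnegative, and we may take $\Lambda_0=1$.

Use (5.2) at regular $x$ and any stable weights elsewhere. Put $u=\chi*(\chi*\zeta-AF)$. Integrating (5.2) and using (5.1), we find that in a good cube

$$\mu\int\tilde w_m-1=-\mu^{1/2}\int u\ell_m,\qquad\sum_{X_m\in Q}\Big(\mu\int\tilde w_m-1\Big)^2\le2\int_Qu^2.$$

The contribution of regular $x$ to $W_m$ is always $O(\mu^{-1})$. It equals $\int\tilde w_m$ unless a bad cube lies within distance $10s^{1/2}$ of $X_m$. The expected number of these exceptional points is at most $Ce^{-c\mu}$ per unit volume. The contribution of irregular $x$ is controlled by (3.2). Thus (3.3) yields

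$$d-1\le C\mu^{-1}\limsup_{L\to\infty}|B|^{-1}E\Psi(\chi*\zeta)+Ce^{-c\mu}, \tag{5.3}$$

where $B=[0,L]^s$, $L$ is an integer, and

$$\Psi(y)=\inf_{|F|\le\theta\mu^{1/2}}\int_B\{\chi*(y-AF)\}^2.$$

### 5.3. *Reduction to a Gaussian field*

The functional $\Psi$ is convex. So adding to its argument a field with conditional mean zero cannot decrease $E\Psi$. Also,

$$\Psi(y+y')\le2\Psi(y)+2\int_B(\chi*y')^2. \tag{5.4}$$

We have $\zeta=\mu^{-1/2}\sum\zeta_m-\mu^{1/2}$, where $\zeta_m(z)=\mathbf q(z)^T\mathbf q(X_m)$ on the cube containing $X_m$, and $\zeta_m=0$ elsewhere. This field has mean zero. Subtracting an independent copy gives $\mu^{-1/2}\sum\pm\zeta_m$, with independent signs, over a Poisson process of intensity $2\mu$. By convexity again, we may replace the signs by independent $N(0,\pi/2)$ variables.

The part of the resulting field that lies on cubes with more than $4\mu$ points has mean square at most $Ce^{-c\mu}$. We remove it using (5.4). Given the points, the rest is Gaussian, with covariance operator at most $C\,\mathrm{Id}$ on $L^2(\mathbb R^s)$. After convolution with $\chi$, its covariance is dominated by the stationary covariance with spectral density $C|\hat\chi|^2$.

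Let $\Xi_0,\dots,\Xi_N$ be independent $r$-tensor-valued white noises with independent components. Define

$$h_j(x)=2^{-js/2}\int\chi\{2^{-j}(x-z)\}\,d\Xi_j(z),\qquad H=\sum_{j=0}^N2^{j(r-s/2)}h_j. \tag{5.5}$$

The spectral density of $AH$ is the sum on the right side of

$$|\hat\chi(\omega)|^2\le C\sum_{j=0}^N|2^j\omega|^{2r}|\hat\chi(2^j\omega)|^2+CI(|\omega|\le2^{-N}).$$

To verify this inequality, choose $\omega_0\le1$ such that $|\hat\chi|\ge\frac12$ for $|\omega|\le2\omega_0$. If $|\omega|\ge\omega_0$, use $j=0$. If $2^{-N}\omega_0\le|\omega|<\omega_0$, use the $j$ for which $2^j|\omega|\in[\omega_0,2\omega_0)$.

Adding a conditionally independent Gaussian field therefore brings us to a field distributed as $C(AH+y')$, where $y'$ is stationary with variance at most $C2^{-Ns}$. Put $R=c\mu^{1/2}$, with $c$ small. By (5.3) and (5.4), for every $N\ge0$ and every random field $F$ with $|F|\le R$,

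$$d-1\le C\mu^{-1}\Big[2^{-Ns}+\sup_xE\{\chi*A(H-F)\}(x)^2\Big]+Ce^{-c\mu}. \tag{5.6}$$

Moving the derivatives onto $\chi$ shows that the supremum is at most $C\sup_xE|H(x)-F(x)|^2$.

### 5.4. *Noncritical dimensions*

If $s>2r$, the variance of $H(x)$ is bounded uniformly in $N$. Take $F=HI(|H|\le R)$ and let $N\to\infty$ in (5.6). This gives $d-1\le Ce^{-ck}$.

If $s<2r$, put $a=r-s/2\ge\frac12$ and $t_j=2^{(N-j)/4}$. Let $\vartheta$ be a smooth, compactly supported map on the space of tensors that equals the identity on the unit ball. Take

$$F=\sum_{j=0}^N2^{ja}t_j\vartheta(h_j/t_j).$$

Then $|F|\le C2^{Na}$, and we choose the largest $N$ for which this bound is at most $R$.

The derivative $\nabla^r\{h_j-t_j\vartheta(h_j/t_j)\}$ vanishes where $|h_j|<t_j$. By the chain rule it is everywhere bounded by $C2^{-jr}(1+\sum_{i\le r}|2^{ji}\nabla^ih_j|)^r$. The variables $2^{ji}\nabla^ih_j(x)$ are Gaussian with bounded variances. Hence

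$$\|A(H-F)(x)\|\le C\sum_{j=0}^N2^{-js/2}e^{-ct_j^2}\le C2^{-Ns/2}.$$

Since $2^{Na}\asymp\mu^{1/2}$, (5.6) gives $d-1\le Ck^{-2r/(2r-s)}$.

### 5.5. *Critical dimensions $s=2r\ge4$*

Now $H(x)$ has variance of order $N$, and truncation alone gives only $\exp(-ck^{1/2})$. The next result provides a field with the same divergence and much lighter tails.

**PROPOSITION 5.1.** *Let $s\ge4$, and define $h_0,\dots,h_N$ as in (5.5) from independent $\mathbb R^s$-valued white noises. There is a continuous random vector field $F$ such that $\operatorname{div}F=\operatorname{div}\sum_jh_j$ in the sense of distributions, and*

$$\sup_xE\exp\{c|F(x)|^2\}\le C^{N+1}.$$

*The constants depend only on $s$ and $\chi$.*

Granting this, apply it to each of the independent vector fields obtained by fixing the first $r-1$ indices of $H$. We obtain $\tilde F$ with $A\tilde F=AH$ and

$$E\{|\tilde F(x)|^2I(|\tilde F(x)|>R)\}\le C^{N+1}e^{-cR^2}.$$

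In (5.6), take $F=\tilde FI(|\tilde F|\le R)$ and $N=\lfloor c'R^2\rfloor$, with $c'$ small. The result is $d-1\le Ce^{-ck}$, which completes the proof of Theorem 2.2.

PROOF OF PROPOSITION 5.1.

*Step 1: a nearly tangential kernel.* Fix a unit vector $e$ and a number $L\ge1$. Let $\star$ denote convolution along the hyperplane $e^\perp$. Let $b_L$ be the dilation by $L$ of a fixed smooth radial probability density on the unit ball of $e^\perp$. With $c_s$ the reciprocal of the area of the unit sphere in $e^\perp$, the field

$$U_L(y)=c_s\,y\,|y|^{1-s}\int_{|u|>|y|}b_L(u)\,du,\qquad y\in e^\perp,$$

has divergence $\delta_0-b_L$ within $e^\perp$. It vanishes for $|y|>L$ and is bounded by $C|y|^{2-s}$. Define a matrix-valued function on $\mathbb R^s$ by

$$K=\chi\,(\mathrm{Id}-ee^T)+\{(b_L\star\chi)e+U_L\star\partial_e\chi\}e^T.$$

The field in braces has divergence $\partial_e\chi$. So each column of $K$ has the same divergence as the corresponding column of $\chi\,\mathrm{Id}$. Also, $K$ is smooth and supported in $\{y:|y\cdot e|\le1,\ |y|\le2L\}$. Uniformly in $e$ and $L$,

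$$|K(y)|+|\nabla K(y)|\le C(1+|y|)^{2-s},\qquad|e^TK(y)|\le CL^{1-s}. \tag{5.7}$$

*Step 2: adapting the kernel.* Let $S$ be a given continuous vector field. Put $e(z)=S(z)/|S(z)|$, with a fixed choice where $S(z)=0$, and

$$\Omega(z,t)=1+\sup_{|u-z|\le t}|S(u)-S(z)|.$$

Let $L(z)$ be the least $L\in\{1,2,4,\dots\}$ such that

$$|S(z)|\le L\,\Omega(z,4L). \tag{5.8}$$

Let $K_z$ be the kernel of Step 1 with parameters $e(z)$ and $L(z)$. We claim that

$$x-z\in\operatorname{supp}K_z\quad\Longrightarrow\quad|(x-z)\cdot e(x)|\le9. \tag{5.9}$$

This is clear if $L=L(z)=1$. Otherwise, minimality of $L$ and $|x-z|\le2L$ give

$$|S(z)|>(L/2)\,\Omega(z,2L)\ge(L/2)|S(x)-S(z)|.$$

Hence $S(x)\ne0$ and $|e(x)-e(z)|\le4/L$. So $|(x-z)\cdot e(x)|\le1+2L\cdot4/L=9$.

For an $\mathbb R^s$-valued white noise $\Xi$, define

$$G(x)=\int K_z(x-z)\,d\Xi(z).$$

By (5.9), the relevant $z$ lie in a slab of bounded thickness. Since $2s-4>s-1$, (5.7) gives

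$$\sup_x\int\{|K_z(x-z)|^2+|\nabla K_z(x-z)|^2\}\,dz\le C.$$

Thus $G$ is a centred Gaussian field with $E|G(x)|^2\le C$ and $E|G(x)-G(x')|^2\le C|x-x'|^2$. It has a continuous version. By Step 1 and the stochastic Fubini theorem, $\operatorname{div}G=\operatorname{div}(\chi*\Xi)$.

Fix $x$, and put

$$Z=|G(x)|+\sup_{u\ne0}|u|^{-1/4}|G(x+u)-G(x)|.$$

For $i\in\mathbb Z$, Dudley's entropy bound shows that $\sup_{|u|\le2^i}|G(x+u)-G(x)|$ has mean at most $C\min\{2^i,(1+|i|)^{1/2}\}$. Summing with weights $2^{-i/4}$ gives $EZ\le C$. The Gaussian variables in the definition of $Z$ have bounded variances, so Borell's inequality gives

$$E\exp(cZ^2)\le2. \tag{5.10}$$

The constant does not depend on $S$ or $x$.

*Step 3: the component along $S$.* Put $\Omega^*=\sup_{t\ge1}t^{-1/4}\Omega(x,t)$. Suppose that $y=x-z$ lies in the support of $K_z$, and write $L=L(z)$. Then $1+|y|\le3L$ and $\Omega(z,4L)\le2\Omega(x,6L)\le C\Omega^*L^{1/4}$. By (5.7) and (5.8),

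$$\begin{aligned}
|S(x)^TK_z(y)|&\le|S(z)|\,|e(z)^TK_z(y)|+|S(x)-S(z)|\,|K_z(y)|\\
&\le C\Omega^*(1+|y|)^{9/4-s}.
\end{aligned}$$

The square of the right side is integrable over the slab (5.9), because $2s-9/2>s-1$ when $s\ge4$. Therefore

$$\operatorname{var}\{S(x)\cdot G(x)\}\le C(\Omega^*)^2. \tag{5.11}$$

This bound involves the oscillation of $S$ but not its size.

*Step 4: iteration.* Start with $S_N=0$. For $j=N,\dots,0$, apply Step 2 with $2^j$ as the unit of length, using the field $S_j$ and the noise $\Xi_j$. Call the result $G_j$, and put $S_{j-1}=S_j+G_j$. Then $\operatorname{div}G_j=\operatorname{div}h_j$, so $F=S_{-1}$ has the required divergence.

Fix $x$. Let $Z_j$ and $\Omega_j^*$ be the quantities of Steps 2 and 3 at stage $j$, in those units. Successive conditioning in (5.10) gives

$$E\exp\Big(c\sum_jZ_j^2\Big)\le2^{N+1}. \tag{5.12}$$

Since $|G_i(x+u)-G_i(x)|\le Z_i(2^{-i}|u|)^{1/4}$, we have

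$$\Omega_j^*\le1+\sum_{i>j}2^{-(i-j)/4}Z_i.$$

Put $T=\sum_jS_j(x)\cdot G_j(x)$. Given the preceding stages, each summand is centred normal. If $V$ denotes the sum of the conditional variances, then $E\exp(aT-a^2V/2)=1$ for every $a$. By (5.11) and Young's convolution inequality,

$$V\le C(N+1)+C\sum_jZ_j^2.$$

Finally, $|F(x)|^2=2T+\sum|G_j(x)|^2\le2T+\sum Z_j^2$. For $a>0$, the Cauchy–Schwarz inequality now gives

$$E\exp\{a|F(x)|^2/4\}\le\Big[E\exp\Big\{a^2V/2+a\sum_jZ_j^2/2\Big\}\Big]^{1/2}.$$

For small $a$, (5.12) bounds the right side by $C^{N+1}$. ∎

## 6. Proof of Theorem 2.3

### 6.1. *Reduction to an overflow problem*

Put $k=2\nu$. Let $Z_1,\dots,Z_M$ be independent standard exponential variables. An allocation divides each mass $Z_l$ among the sites $l,\dots,l+k-1$, producing loads $W_m$.

Apply Theorem 2.1 with $f\equiv1$, and represent the uniform spacings as exponential variables divided by their sum, of which the ratios are independent. The $k$ spacings nearest the ends alter the Euclidean norm of the load vector by at most their total length. Hence

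$$d_\nu^*=\lim_{M\to\infty}M^{-1}E\min\sum_mW_m^2.$$

The minimizer $W^*$ also minimizes $\sum(W_m-t)_+$ for every $t>0$ [cf. Hajek (1990)]. To see this, let $\mathcal S=\{m:W_m^*>t\}$. A mass that contributes to $\mathcal S$ has its whole window in $\mathcal S$, since otherwise a small transfer would reduce $\sum W_m^2$. So every allocation puts at least as much on $\mathcal S$ as $W^*$ does, which proves the assertion.

Write $O_M(t)=\min\sum(W_m-t)_+$. We have shown that

$$\min\sum_mW_m^2=2\int_0^\infty O_M(t)\,dt. \tag{6.1}$$

Also, $O_M(t)$ is the least mass that must be discarded if every site has capacity $t$. Assigning each $Z_l$ to site $l$ shows that $EO_M(t)\le Me^{-t}$.

### 6.2. *A finite dam*

Let $Q_0=0$ and

$$Q_l=\min\{kt,\ (Q_{l-1}-t)_++Z_l\},$$

discarding the excess over $kt$. Site $l$ takes up to $t$ units of the stored mass, oldest first. Since $Q_l\le kt$, the accepted part of $Z_l$ is allocated within its window.

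This procedure discards exactly $O_M(t)$. Divide the indices into runs, starting a new run at $a$ whenever $Q_{a-1}\le t$. Suppose that $b$ is the last index of that run at which mass is discarded. The mass accepted from $Z_a,\dots,Z_b$ is $(b-a+k)t$, which is the entire capacity of the sites available to them. Every feasible scheme must therefore discard at least as much from these masses.

The chain is Moran's (1959) finite dam with exponential input. Its stationary law is classical, and we derive the part we need. The chain is uniformly ergodic, since it moves to $kt$ with probability at least $e^{-kt}$ from every state. By lack of memory, the expected discard at step $l$ is $P(Q_l=kt)$.

Let $R$ have the stationary law of $kt-Q_l$, and let $\Phi$ be its distribution function. Then $M^{-1}EO_M(t)\to\Phi(0)$. The variable $R$ is distributed as $(R'-Z)_+$, where $R'=\min(R+t,kt)$ and $Z$ is an independent exponential variable. Hence $\Phi(y)=E\exp\{-(R'-y)_+\}$ on $[0,kt]$. Differentiation gives

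$$\Phi'(y)=\Phi(y)-\Phi(y-t)$$

almost everywhere on that interval. Thus $u=\Phi/\Phi(0)$ vanishes for $y<0$ and satisfies

$$u(y)=1+\int_{y-t}^yu,\qquad0\le y\le kt. \tag{6.2}$$

The solution is $u(y)=\sum_{0\le j\le y/t}(jt-y)^je^{y-jt}/j!$. Since $\Phi(kt)=1$, we get $\Phi(0)=1/\Pi_\nu(t)$. The formula for $d_\nu^*$ follows from (6.1) and dominated convergence. For $\nu=1$, expand $1/\Pi_1(t)=e^{-2t}(1-te^{-t})^{-1}$ and integrate term by term.

### 6.3. *Large $\nu$*

Write $t=t(z)=z/(1-e^{-z})$. This maps $\mathbb R$ onto $(0,\infty)$, with $t(0)=1$, $t'(0)=\frac12$ and $0<t'<1$. For $z\ne0$ the functions

$$u_a(y)=\{e^{z(y+a)/t}-1\}/(t-1)$$

satisfy the integral equation (6.2), and $u_0\le0\le u_t$ on $[-t,0)$. The kernel of that equation is nonnegative, so $u_0(kt)\le\Pi_\nu(t)\le u_t(kt)$. Equivalently,

$$\frac{|t-1|}{e^{(k+1)|z|}-1}\le\frac1{\Pi_\nu(t)}-(1-t)_+\le\frac{|t-1|}{e^{k|z|}-1}.$$

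Twice the integral of the middle expression over $t>0$ is $d_\nu^*-1$. Substituting $z=y/k$ and using dominated convergence, we obtain

$$k^2(d_\nu^*-1)\to\int_0^\infty\frac{y\,dy}{e^y-1}=\frac{\pi^2}6.\qquad∎$$

## 7. Proof of Theorem 2.4

### 7.1. *Interpolation bias*

We follow the decomposition used by Hall and Turlach (1997), and apply Lemma 3.1 on the original scale. Write $\mathcal X$ for the design, $b_j$ and $b_\alpha$ for the coefficients of $g$, and $\Delta=E(Y\mid\mathcal X)-g$.

By (2.1), $|\Delta|\le C\lambda\rho^{\min(r,v)}$, unless $s=1$ and a breakpoint lies within $\rho(x)$ of $x$. In that case $|\Delta|\le C\lambda$. Hence, by (C),

$$E\int\Delta^2=O(n^{-2\min(r,v)/s}+n^{-1})=o(p^{-2v}). \tag{7.1}$$

### 7.2. *Scaling coefficients*

Put $K_p(x,x')=\sum_j\phi_j(x)\phi_j(x')$. Then

$$\sum_j\operatorname{var}(\hat b_j\mid\mathcal X)=\sum_m\sigma^2(X_m)\iint w_m(x)w_m(x')K_p(x,x')\,dx\,dx'.$$

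Let $\gamma$ be the Hölder exponent of $\phi$. Where $w_m(x)w_m(x')\ne0$, the kernel differs from $K_p(X_m,X_m)$ by at most $Cp^{s+\gamma}\{\rho(x)+\rho(x')\}^\gamma$. By (3.1), making this replacement causes an expected error of $O\{n^{-1}p^s(pn^{-1/s})^\gamma\}$.

The functions $a_n(x)=\sigma^2(x)p^{-s}K_p(x,x)$ are slowly varying. Since $p^{-s}K_p(x,x)$ is a fixed periodic function of $px$ with mean one, $\int a_n/f\to\int\sigma^2/f$. Theorem 2.1 and (7.1) therefore give

$$\sum_jE(\hat b_j-b_j)^2\ge D_1n^{-1}p^s+o(p^{-2v}), \tag{7.2}$$

with equality for balanced rules.

### 7.3. *Wavelet coefficients*

Write $\hat b_\alpha=b_\alpha+B_\alpha+Z_\alpha$, where $B_\alpha=\int\Delta\psi_\alpha$. Given $\mathcal X$, $Z_\alpha$ is centred normal with variance at most $\tau_\alpha^2$. Bessel's inequality and (3.1) give

$$\sum_\alpha B_\alpha^2\le\int\Delta^2,\qquad E\sum_\alpha\tau_\alpha^2\le\bar\sigma^2E\int\lambda^2\le C,\qquad E\tau_\alpha^2\le C/n.$$

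Let $\tilde b_\alpha$ be the coefficient of $\psi_\alpha$ in $\hat g$. Call $\alpha$ singular if the support of $\psi_\alpha$ contains a breakpoint of the periodic extension of $g$, and smooth otherwise. Write $\sum'$ for a sum over smooth $\alpha$.

Consider a smooth $\alpha$ at resolution $p_i$, with $x_\alpha$ in the support of $\psi_\alpha$. If $\psi_\alpha$ has a single factor $\psi$, in coordinate $l$, Taylor's formula gives $b_\alpha=p_i^{-v-s/2}\{\kappa\,\partial_l^vg(x_\alpha)+o(1)\}$. If it has several such factors, $b_\alpha=o(p_i^{-v-s/2})$. Both estimates are uniform. Hence

$$\sum\nolimits'b_\alpha^2=D_2p^{-2v}+o(p^{-2v}).$$

These coefficients are uniformly $O(n^{-1/2})$, so $|b_\alpha|\le\delta_\alpha/4$ for large $n$. If $|\hat b_\alpha|>\delta_\alpha$, it follows that $|\hat b_\alpha|\le\frac43(|B_\alpha|+|Z_\alpha|)$. If also $|Z_\alpha|\le\delta_\alpha/2$, then $|Z_\alpha|\le2|B_\alpha|$. Thus

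$$|\tilde b_\alpha|\le4|B_\alpha|+2|Z_\alpha|I(|Z_\alpha|>\delta_\alpha/2).$$

The last term has conditional second moment at most $C\tau_\alpha^2/n$. By (7.1), $E\sum'\tilde b_\alpha^2=o(p^{-2v})$, and therefore

$$E\sum\nolimits'(\tilde b_\alpha-b_\alpha)^2=D_2p^{-2v}+o(p^{-2v}). \tag{7.3}$$

Singular indices occur only when $s=1$, and there are boundedly many at each resolution. For those with $p_i\le n$ we use $|\tilde b_\alpha-b_\alpha|\le\delta_\alpha+|B_\alpha|+|Z_\alpha|$. Their total contribution is $O\{n^{-1}(\log n)^2+E\int\Delta^2\}$. The remaining singular indices have $b_\alpha^2\le C/p_i$ and contribute $O(n^{-1})$. Both amounts are $o(p^{-2v})$. Combining them with (7.2) and (7.3) by Parseval's identity proves the theorem. ∎
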